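# Which Partially Observed Markov Processes Have a Stable Differentiable Simulator? A Curvature Criterion for Smooth Compact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation of a simulator gives plug-and-play score estimates for partially observed Markov processes, provided the simulator's derivatives stay under control. A model has many simulators, so one may hope to cure exploding derivatives by rewriting the code. We determine how far this is possible for smooth positive transition densities on a compact connected manifold, allowing every exact differentiable simulator that does not look ahead. The best growth factor for the mean squared sensitivity to a worst-case initial state is $\rho^2$, where $\rho$ is the infimum over Riemannian metrics of the 2-Wasserstein Lipschitz constant of the transition kernel. For generic parameterizations, bounded measurement models and an observable state, the best growth factor for the data-averaged Monte Carlo variance of the DMOP-$\alpha$ score estimate is $\max\{1,\rho^2\}$, whatever the discount $\alpha$. We then prove a dimension-free inequality showing that a sufficiently strong separation of time scales forces $\rho>1$. For reversible models whose fast modes decay at rate at least $\gamma$, it gives $\rho^2\ge e^{\gamma}-o(1)$ as the slow rates tend to zero, and a double-well diffusion attains this bound. A companion lower bound for two-regime models needs neither compactness nor densities.

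## 1 Introduction

Mechanistic models in epidemiology and ecology are often specified by a program that simulates a latent Markov process, together with a density for noisy measurements. Inference for such a partially observed Markov process (POMP) is called plug-and-play when it uses the simulator in place of the transition density. Tan et al. (2024) combined this approach with automatic differentiation (AD). Their DMOP-$\alpha$ algorithm estimates the score by propagating the simulator's derivatives through a particle filter.

Their error bounds require those derivatives to be stable. Their assumption (A6), for instance, asks that the effect of a state on later measurements decay geometrically when the random numbers are held fixed. They show by example that mixing does not imply (A6). However, (A6) concerns a program, and many programs simulate the same model. A scientist who encounters exploding gradients needs to know whether the program or the model is at fault.

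Earlier work mostly studies a given simulator. Parmas et al. (2018) and Metz et al. (2021) describe exploding gradients in chaotic systems. Assaraf et al. (2018) give conditions under which the standard simulator of a Langevin diffusion has derivatives bounded in mean square, and they note that this can fail. For a single random draw, Jankowiak and Obermeyer (2018) identify pathwise derivatives with solutions of a transport equation and propose the optimal transport solution. Younis and Sudderth (2023) report unstable derivatives for draws from multimodal mixtures. We know of no previous determination of the best long-run behavior over all simulators of a Markov model.

We give such a determination for smooth models on compact state spaces, among simulators that do not look ahead. Theorem 1 identifies the optimal growth rate with a geometric constant $\rho$ of the transition kernel. Sensitivities can be made to decay geometrically exactly when the kernel is positively curved, in a Wasserstein sense, for some Riemannian metric. Theorem 2 shows that the variance of DMOP-$\alpha$ inherits the simulator's growth rate, under boundedness and observability conditions on the measurements.

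The criterion reveals an obstruction that does not involve chaos. Theorem 3 shows that $\rho>1$ whenever the process settles into local equilibrium long enough before it mixes globally. The constants do not depend on the dimension or on the number of regimes, and reversibility is not needed. Theorem 4 gives an elementary version for two regimes on an arbitrary state space. For these models, exploding gradients cannot be blamed on the code.

## 2 Problem Setup

The latent process has transition kernel $P_\theta$ on a state space $\mathcal X$. Given the latent path, the observations $Y_n$ are independent with densities $g_\theta(\cdot\mid X_n)$ relative to a probability measure $\nu$. We differentiate at a baseline value $\theta=\phi$ and omit the subscript there. We take $\theta$ to be scalar, since a gradient can be treated one coordinate at a time. We use the following assumptions.

**(B1) Smooth Process Model.** $\mathcal X$ is a compact connected smooth manifold of dimension $d\ge1$, possibly with boundary. It has a reference Riemannian metric $G_0$, with norm $|\cdot|$ and normalized volume $dx$. The transition density $p_\theta(x,z)$ is positive and smooth in $(\theta,x,z)$.

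**(B2) Bounded Measurement Model.** The density $g_\theta(y\mid x)$ is bounded above and away from zero. It is $C^1$ in $(\theta,x)$, with uniformly bounded derivatives.

**(B3) Observability.** Write $g_y=g(y\mid\cdot)$. For each $x$ and each nonzero tangent vector $v$ at $x$, there is $k\ge0$ such that $d(P^kg_y)(x)v\ne0$ on a set of $y$ of positive $\nu$-measure.

Assumption (B3) says that displacing the state changes the law of some present or future observation to first order. We write $b=\partial_\theta p_\theta|_{\theta=\phi}$, and $\partial_vp(x,\cdot)$ for the derivative of $p$ in its first argument along $v$.

Let $\omega_0,\omega_1,\dots$ be independent seeds whose laws do not depend on $\theta$, and put $\mathcal F_n=\sigma(\omega_{0:n})$. A *simulator* is a sequence of measurable maps $X_n^\theta=X_n(\theta,\omega_{0:n})$, defined for $\theta$ near $\phi$, with two properties.

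**(C1) Exactness without Look-Ahead.** For every $\theta$ and $n\ge1$, the law of $X_n^\theta$ given $\mathcal F_{n-1}$ is $P_\theta(X_{n-1}^\theta,\cdot)$.

**(C2) Differentiability.** For every $n\ge0$, the map $\theta\mapsto X_n^\theta$ is $C^1$, and $\mathbb E|\partial_\theta X_n^\theta|^2$ is bounded for $\theta$ near $\phi$.

Every exact program of the usual form $X_n^\theta=F(X_{n-1}^\theta,\omega_n;\theta)$ satisfies (C1). The condition also permits unlimited memory of the past, but it excludes drawing future states in advance. We write
$$X_n=X_n^\phi,\qquad V_n=\partial_\theta X_n^\theta\big|_{\theta=\phi},\qquad \Gamma=\limsup_{n\to\infty}\big(1+\mathbb E|V_n|^2\big)^{1/n}.$$

## 3 The Expansion Constant and a Transport Simulator

For a smooth Riemannian metric $G$, let $d_G$ be its length distance and $W_2^G$ the corresponding 2-Wasserstein distance. Define the *expansion constant*
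$$\rho=\inf_G\ \sup_{x\ne x'}\frac{W_2^G\big(P(x,\cdot),P(x',\cdot)\big)}{d_G(x,x')}.\tag{1}$$
Thus $\rho<1$ means that, for some metric, $P$ has uniformly positive coarse Ricci curvature in the $W_2$ version of the definition of Ollivier (2009).

### 3.1 The algorithm

Let $a$ be a smooth function with integral zero. Write $u^G_{x,a}=\nabla_G\psi$, where $\psi$ solves
$$-\operatorname{div}\big(p(x,\cdot)\nabla_G\psi\big)=a\tag{2}$$
with no flux through the boundary. The divergence is relative to the reference volume. Algorithm 1 draws a baseline path and deforms it into a path at $\theta$, using the flow construction of Moser (1965).

> **Algorithm 1: Transport simulator**
>
> **Input:** Metric $G$, baseline $\phi$, parameter $\theta$, initial states $\bar X_0=X_0^\phi$ and $X_0^\theta$.
>
> **For** $n=1,2,\dots$:
>
> 1. Put $x=\bar X_{n-1}$ and draw $\bar X_n\sim p(x,\cdot)$ using $\omega_n$.
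> 2. Put $a=p_\theta(X_{n-1}^\theta,\cdot)-p(x,\cdot)$.
> 3. Solve $\dot z_t=p(x,z_t)\,u^G_{x,a}(z_t)\big/\{p(x,z_t)+t\,a(z_t)\}$ from $z_0=\bar X_n$.
> 4. Set $X_n^\theta=z_1$.

At $\theta=\phi$ we have $a=0$, so steps 2–4 leave the simulated values unchanged and affect only their derivatives. The algorithm uses the transition density. Its purpose is to show what a simulator can achieve.

### 3.2 The optimal growth rate

Let $\mathcal B$ be the space of smooth functions $b(x,z)$ with $\int b(x,z)\,dz=0$ for all $x$, equipped with the $C^\infty$ topology. Each $b\in\mathcal B$ arises from some parameterization of the model through $P$.

**Theorem 1 (Optimal Growth of Simulator Derivatives).** *Assume (B1).*

*(a) For every $r>\rho$ there is a metric $G$ such that Algorithm 1, started from any $X_0^\theta$ satisfying (C2), is a simulator with*
$$\big(\mathbb E|V_n|^2\big)^{1/2}\le C\Big\{r^n\big(\mathbb E|V_0|^2\big)^{1/2}+\|b\|_\infty\sum_{j=0}^{n-1}r^j\Big\}.$$

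*(b) Suppose that $\theta$ affects only the initial state, which is deterministic, with $X_0=x$ in the interior of $\mathcal X$ and $V_0=v$. Then*
$$\sup_{x,\ |v|=1}\ \inf_{\text{simulators}}\ \limsup_{n\to\infty}\big(\mathbb E|V_n|^2\big)^{1/n}=\rho^2.$$

*(c) Suppose that $\rho>1$, and that $X_0^\theta$ does not depend on $\theta$ and has a positive continuous density. There is a meagre linear subspace $\mathcal N\subset\mathcal B$, depending only on $P$, such that for $b\notin\mathcal N$ every simulator has $\Gamma\ge\rho^2$. If $b_1,\dots,b_s\in\mathcal B$ satisfy*
$$\partial_vp(x,\cdot)=\sum_{i=1}^sc_i(x,v)\,b_i(x,\cdot)\tag{3}$$
*for all unit vectors $v$, with bounded coefficients $c_i$, then some $b_i\notin\mathcal N$.*

An exceptional set is unavoidable in (c), as $b=0$ shows. Condition (3) says that the parameters can imitate a displacement of the state. It holds for the coordinates of $\theta$ in the model $X_n=T(X_{n-1})+\theta+\xi_n$ on a torus.

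The proof is in Sections S1 and S2. Exactness constrains $V_n$ through a continuity equation, and the remaining freedom gives a linear-quadratic control problem. We show that whenever its value is bounded, its Riccati recursion produces a metric suitable for (1).

## 4 From Simulator Derivatives to Score Estimates

Run a bootstrap particle filter at $\phi$ with $J\ge2$ particles and multinomial resampling. Each particle carries the seeds used along its ancestry. Let $m_t$ be the empirical measure of these histories after resampling at time $t$. Along a history, put
$$h_n=\partial_\theta\log g_\theta(Y_n\mid X_n^\theta)\big|_{\theta=\phi},\qquad \bar h_t=\sum_{n=1}^t\alpha^{t-n}h_n.$$
The after-resampling DMOP-$\alpha$ estimate (Tan et al., 2024, Section S7) is
$$D_N=(1-\alpha)\sum_{t=1}^{N-1}m_t(\bar h_t)+m_N(\bar h_N).\tag{4}$$
Let $\sigma_N^2=\mathbb E\operatorname{Var}(D_N\mid Y_{1:N})$, where the data are drawn from the model at $\phi$.

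**Theorem 2 (Variance Growth of DMOP-$\alpha$).** *Assume (B1)–(B3). For every simulator, all discounts $\alpha_N\in[0,1]$ and all particle numbers $J_N\to\infty$,*
$$\limsup_{N\to\infty}\big(1+J_N\sigma_N^2\big)^{1/N}=\Gamma.\tag{5}$$
*Hence the infimum of (5) over simulators is $1$ if $\rho\le1$, and it is $\rho^2$ under the hypotheses of Theorem 1(c) with $b\notin\mathcal N$. If $\rho<1$, some simulator gives*
$$\mathbb E\{D_N-\ell_N'(\phi)\}^2\le CN^3/J\qquad(\alpha=1,\ J\ge N),$$
*where $\ell_N$ is the log-likelihood.*

In the case covered by Theorem 1(c), keeping $\sigma_N^2$ bounded therefore requires $\limsup J_N^{1/N}\ge\rho^2$, whatever the simulator and the discount. When $\rho<1$, the last bound has the same order as the DMOP-1 bound of Tan et al. (2024), here averaged over data and under a condition on the model alone. Section S3 gives the proof. Its main step shows that a simulator cannot hide a large derivative from the measurements.

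## 5 Theoretical Analysis of Metastable Models

Under (B1), $P$ has a unique stationary law $\pi$. Write $\|\cdot\|$ for the operator norm on $L^2(\pi)$, and let $\pi$ also denote the operator $f\mapsto\pi(f)$. A metastable process has a time $m$ at which its law has nearly stopped changing although it has not yet mixed.

**Theorem 3 (Separation of Time Scales Forces Expansion).** *Assume (B1). Let $l,m\ge1$ be integers such that $\|P^m-\pi\|\ge1/2$ and*
$$\beta:=\|P^l-P^m\|+11\,\|P^{l+m}-P^m\|^{1/13}<1.$$
*Then $\rho^{2l}\ge1/\beta$.*

For $l=m$, the hypotheses say only that $P^{2m}$ is close to $P^m$ while $P^m$ is far from equilibrium. We have not optimized the constant $11$ or the exponent $1/13$.

For reversible $P$, list the moduli of its eigenvalues on mean-zero functions, with multiplicity, as $e^{-\gamma_1}\ge e^{-\gamma_2}\ge\cdots$.

**Corollary 1 (Gaps between Relaxation Rates).** *Assume (B1) and reversibility, and let $k\ge1$.*

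*(a) There is a universal constant $C$ such that $\min\{\gamma_{k+1},1\}\le C(\gamma_k+\log^+\rho)$.*

*(b) For all $\gamma,\eta>0$ there is $\epsilon_0>0$, depending only on $\gamma$ and $\eta$, such that $\gamma_k\le\epsilon_0$ and $\gamma_{k+1}\ge\gamma$ imply $\rho^2\ge e^{\gamma}-\eta$.*

Faster relaxation within the regimes thus forces faster growth of the derivatives. Part (a) is related to the dimension-free eigenvalue ratio bounds under nonnegative Ricci curvature of Funano and Shioya (2013) and Liu (2014). In those results the metric is the one that defines the diffusion. Here we must rule out all metrics at once.

The proof, in Section S4, alternates the transition operator with a soft threshold. This preserves an approximate indicator of one regime, while confining its gradient to a set that the process quickly leaves. The gradient can survive only if the kernel expands it.

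The same mechanism can be seen without geometry. The next result formalizes a familiar tension between continuity and reliable binary decisions (Bengio et al., 1994; Lamport, 2012).

**Theorem 4 (Two Regimes on an Arbitrary State Space).** *Let $P_\theta$, $\theta\in[0,1]$, be Markov kernels on any measurable space. Let $A,B$ be measurable sets and $f$ a measurable function with $f\le0$ on $A$ and $f\ge1$ on $B$. Suppose that, for all $\theta$,*
$$P_\theta^m(x,A)\ge1-\epsilon\ \ (x\in A),\qquad P_\theta^m(x,B)\ge1-\epsilon\ \ (x\in B),\qquad P_\theta^m(x,A\cup B)\ge1-\epsilon\ \ (\text{all }x).$$
*Let $X_n^\theta$ satisfy (C1) on $[0,1]$, with $\theta\mapsto f(X_n^\theta)$ absolutely continuous. Suppose that $c=\mathbb P(X_{n_0}^0\in A)+\mathbb P(X_{n_0}^1\in B)-1>0$ for some $n_0$. Then, for $q\ge1$ and integers $j\ge0$, $k\ge2$ with $(k+1)\epsilon<1$,*
$$\int_0^1\mathbb E\big|\partial_\theta f(X_{n_0+jm}^\theta)\big|^q\,d\theta\ \ge\ c\,\big[k^{q-1}\{1-(k+1)\epsilon\}\big]^j.$$

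*Proof.* Let $E_j$ be the event that two adjacent points $\theta<\theta'$ of the grid $k^{-j}\mathbb Z\cap[0,1]$ have states in $A$ and $B$, respectively, at time $n_0+jm$. Then $\mathbb P(E_0)\ge c$.

On $E_j$, take the leftmost such pair and divide its interval into $k$ equal parts. By (C1) and a union bound, the following holds $m$ steps later with conditional probability at least $1-(k+1)\epsilon$: the left endpoint has its state in $A$, the right endpoint in $B$, and all $k-1$ interior points in $A\cup B$. This implies $E_{j+1}$. Hence $\mathbb P(E_j)\ge c\{1-(k+1)\epsilon\}^j$.

On $E_j$, the function $f(X^\theta_{n_0+jm})$ rises by at least one over an interval of length $k^{-j}$. Hölder's inequality gives $\int_0^1|\partial_\theta f(X^\theta_{n_0+jm})|^q\,d\theta\ge k^{j(q-1)}$. ∎

Taking $k=q=2$, the integrated second moment grows exponentially as soon as $\epsilon<1/6$. Any given moment of order $q>1$ does so when $\epsilon$ is small enough.

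## 6 Application to Three Models

**A noisy doubling map.** On $\mathbb R/\mathbb Z$, let $X_n=2X_{n-1}+\theta+\xi_n$, where $\xi_n$ has a smooth positive density $\chi$. For the simulator defined by this formula, $\Gamma=4$ for every $\chi$. Section S2 shows that
$$\rho^2=4\Big\{1-\Big(\int_0^1\frac{dz}{\chi(z)}\Big)^{-1}\Big\}.\tag{6}$$
For $\chi(z)=1+s\cos2\pi z$, this is $4(1-\sqrt{1-s^2})$. In this case $Pf$ contains only the frequencies $0,\pm2$, and $P$ annihilates the frequencies $\pm2$. Thus $X_{n+2}$ is uniform and independent of $X_n$.

At $s=3/5$ we have $\rho^2=4/5$, and Algorithm 1 removes the explosion. At $s=4/5$ we have $\rho^2=8/5$. Condition (3) holds, so from a uniform initial state every simulator has $\Gamma\ge8/5$, although the model mixes perfectly in two steps.

**A double-well diffusion.** On $\mathbb R/2\pi\mathbb Z$, let $dX=-U'(X)\,dt+\sqrt{2\epsilon}\,dB$ with $U(x)=-\frac14\cos2x$, sampled at integer times. If $L$ is its generator, then $-L$ is unitarily equivalent to $-\epsilon\partial^2+U'^2/(4\epsilon)+w$ with $w=-U''/2$. For any smooth $w$, the harmonic approximation theorem (Simon, 1983) says that the ordered eigenvalues of this operator converge, as $\epsilon\to0$, to the ordered values $j+\frac12+w(x_*)$. Here $j\ge0$ is an integer and $x_*$ ranges over the four critical points of $U$. Hence $\gamma_1\to0$ and $\gamma_2\to1$, and Corollary 1(b) gives $\liminf\rho^2\ge e$.

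The standard simulator has mean squared state sensitivity $\mathbb E\exp\{-2\int_0^nU''(X_t)\,dt\}$. Its growth is determined by the lowest eigenvalue of $-L+2U''$, which tends to $-1$ by the same theorem with $w=3U''/2$. Theorem 1(b) then gives $\limsup\rho^2\le e$. Thus $\rho^2\to e$, the bound in Corollary 1(b) is attained, and the standard simulator is asymptotically optimal.

**A bistable autoregression.** On $\mathbb R$, let $X_n=M\tanh X_{n-1}+\theta+\xi_n$, with standard normal noise and $X_0=0$. Take $A=(-\infty,-M/2]$, $B=[M/2,\infty)$ and $f(x)=x/M+1/2$. From any initial state, $|X_1|>M^{-1/2}$ with probability at least $1-M^{-1/2}$. Given this event, $|X_3|\ge M/2$ and $X_3$ has the sign of $X_1$, with probability tending to one uniformly as $M\to\infty$. Theorem 4 therefore applies with $m=n_0=3$, $\epsilon\to0$ and $c\to\mathbb P(0<\xi_1<1)>0$.

## 7 Discussion

The expansion constant distinguishes unstable gradients that better code could repair from those that it could not. Long-lived regimes lead to the second kind. Methods for such models must go beyond differentiating a step-by-step simulator along individual paths. They might use transition densities (Poyiadjis et al., 2011), add likelihood-ratio terms (Parmas et al., 2018), or merge derivatives across particles (Assaraf et al., 2018).

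The results have several limitations. The restriction on look-ahead is essential: in the doubling example with cosine noise, drawing the even-time states first and then filling in the others gives bounded derivatives. Theorem 2 averages over data, so it does not describe the variance for each individual data set. Algorithm 1 remembers a baseline path, and we have not determined whether memoryless simulators attain the same rate. Finally, for noncompact or degenerate models we have only the lower bound of Theorem 4.

# Supporting Materials

Constants $c,C>0$ may change from line to line. They do not depend on time, the data, $J$ or $\alpha$. For a covector, $|\cdot|_G$ denotes the dual norm.

## S1 Transport Norms and a Riccati Recursion

By standard elliptic theory, (2) has a smooth solution, unique up to a constant. The field $u^G_{x,a}$ is tangent to the boundary and linear in $a$. It depends smoothly on $x$ and on any parameters on which $a$ depends smoothly. For Lipschitz $f$,
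$$\int fa\,dz=\int df(u^G_{x,a})\,p(x,z)\,dz.\tag{7}$$
Following Otto (2001), define
$$\|a\|_{x,G}^2=\int|u^G_{x,a}|_G^2\,p(x,z)\,dz=\sup_{f\in C^\infty}\Big\{2\int fa\,dz-\int|df|_G^2\,p(x,z)\,dz\Big\}.\tag{8}$$
The second equality follows from (7) and $2\,df(u)-|df|_G^2\le|u|_G^2$, with equality at $f=\psi$. We need three consequences of (7) and (8).

- **(N1)** The quantity $\|a\|^2_{x,G}$ is nondecreasing and homogeneous of degree one in $G$.
- **(N2)** For all $x,x'$, we have $\|a\|^2_{x,G}\le(\max p/\min p)\|a\|^2_{x',G}$.
- **(N3)** We have $\|a\|^2_{x,G}\le\int|u^{G_0}_{x,a}|_G^2\,p(x,z)\,dz$. Also $\|a\|_{x,G_0}\le C\|a\|_\infty$, by the Poincaré inequality.

Define a smooth positive semidefinite quadratic form on tangent vectors by
$$\mathcal RG(x,v)=\|\partial_vp(x,\cdot)\|_{x,G}^2.$$
For a heat kernel, this is the construction of Gigli and Mantegazza (2014). The next lemma is a smooth instance of the duality of Kuwada (2010).

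**Lemma S1.** *The bound $W_2^G(P(x,\cdot),P(x',\cdot))\le r\,d_G(x,x')$ holds for all $x,x'$ if and only if $\mathcal RG\le r^2G$. In that case, every Lipschitz $f$ satisfies*
$$|dPf|_G^2\le r^2P\big(|df|_G^2\big).\tag{9}$$

*Proof.* Suppose $\mathcal RG\le r^2G$. Equation (7) with $a=\partial_vp(x,\cdot)$ and Cauchy–Schwarz give (9). For a smooth curve $x_t$ from $x$ to $x'$, put $a_t=\partial_{\dot x_t}p(x_t,\cdot)$. The flow of $u^G_{x_t,a_t}$ carries $p(x,\cdot)$ to $p(x_t,\cdot)$. It yields a coupling with mean squared distance at most
$$\int_0^1\mathcal RG(x_t,\dot x_t)\,dt\le r^2\int_0^1|\dot x_t|_G^2\,dt.$$
Taking the infimum over curves gives the Wasserstein bound.

Conversely, assume that bound. Let $x$ be interior and let $x_t$ leave $x$ with velocity $v$. For smooth $f$,
$$|f(z')-f(z)|\le|df(z)|_G\,d_G(z,z')+Cd_G(z,z')^2.$$
Integrate against an optimal coupling of $P(x,\cdot)$ and $P(x_t,\cdot)$, divide by $t$, and let $t\downarrow0$. This gives
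$$\Big|\int f\,\partial_vp(x,z)\,dz\Big|\le r|v|_G\,\big\{P(|df|_G^2)(x)\big\}^{1/2}.$$
By (8), $\mathcal RG(x,v)\le r^2|v|_G^2$. Continuity extends this to the boundary. ∎

**Lemma S2 (Continuity Equation).** *For any simulator, put $a_n=\partial_{V_{n-1}}p(X_{n-1},\cdot)+b(X_{n-1},\cdot)$. For every $f\in C^1$ and every metric $G$,*
$$\mathbb E\big[df(X_n)V_n\mid\mathcal F_{n-1}\big]=\int fa_n\,dz,\tag{10}$$
$$\mathbb E\big[|V_n|_G^2\mid\mathcal F_{n-1}\big]\ge\|a_n\|^2_{X_{n-1},G}.\tag{11}$$

*Proof.* For $A\in\mathcal F_{n-1}$, (C1) gives $\mathbb E[1_Af(X_n^\theta)]=\mathbb E[1_AP_\theta f(X_{n-1}^\theta)]$. By (C2) and Jensen's inequality, the difference quotients of both integrands at $\phi$ are bounded in $L^2$. They are therefore uniformly integrable, and differentiation gives (10).

Next, take conditional expectations in $|V_n|_G^2\ge2\,df(X_n)V_n-|df(X_n)|_G^2$. The supremum over a countable $C^1$-dense family of smooth $f$ gives (11), by (8). ∎

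Fix $r>0$, and define smooth metrics by
$$G_{k+1}=G_0+r^{-2}\,\mathcal RG_k.\tag{12}$$
This is an infinitesimal analogue of the recursion for bisimulation metrics (Ferns et al., 2004). By (N1), $G_k$ is nondecreasing in $k$ and nonincreasing in $r$.

**Lemma S3 (Riccati Recursion).**

*(a) Let $X_n$ be Markov with kernel $P$ in some filtration. Let $V_n$ be adapted square-integrable tangent vectors at $X_n$ satisfying (10) with $b=0$. Then*
$$\mathbb E|V_0|_{G_k}^2\le\sum_{n=0}^kr^{-2n}\,\mathbb E|V_n|^2.$$

*(b) If $G_k\le MG_0$ for all $k$ and some $M<\infty$, then $\rho\le r$.*

*Proof.* (a) The derivation of (11) uses only (10) and the Markov property. Together with (12), it gives
$$\mathbb E|V_n|^2_{G_{j+1}}\le\mathbb E|V_n|^2+r^{-2}\,\mathbb E|V_{n+1}|^2_{G_j}.$$
Iterating proves the claim.

(b) Put $t_k=(1-1/M)^{k+1}$. We claim that $G_k\ge(1-t_k)G_{k+1}$. This holds for $k=0$. If it holds for $k$, then (N1) and (12) give
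$$G_{k+1}\ge G_0+(1-t_k)(G_{k+2}-G_0)=(1-t_k)G_{k+2}+t_kG_0\ge(1-t_{k+1})G_{k+2}.$$
For large $k$, it follows that $G_{k+1}-G_k\le t_kMG_0\le G_0$. By (12), this says $\mathcal RG_k\le r^2G_k$. Lemma S1 completes the proof. ∎

## S2 Proof of Theorem 1 (Optimal Growth)

*Step 1: the upper bound.* For $r>\rho$, Lemma S1 provides $G$ with $\mathcal RG\le r^2G$. In Algorithm 1, the densities $p_t=p(x,\cdot)+ta$ are positive for $t\in[0,1]$. The velocity $w_t=p(x,\cdot)u^G_{x,a}/p_t$ is tangent to the boundary and satisfies
$$\partial_tp_t+\operatorname{div}(p_tw_t)=a-a=0.$$
Its flow therefore carries $p(x,\cdot)$ to $p_\theta(X_{n-1}^\theta,\cdot)$, proving (C1). The endpoint $z_1$ is a smooth function of $(x,\bar X_n,X_{n-1}^\theta,\theta)$. By compactness, $|\partial_\theta X_n^\theta|\le C(1+|\partial_\theta X_{n-1}^\theta|)$ near $\phi$, proving (C2).

At $\theta=\phi$, induction gives $a=0$ and $X_n=\bar X_n$. Differentiating the flow there gives $V_n=u^G_{X_{n-1},a_n}(X_n)$, so equality holds in (11). Thus
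$$\mathbb E\big[|V_n|_G^2\mid\mathcal F_{n-1}\big]^{1/2}=\|a_n\|_{X_{n-1},G}\le r|V_{n-1}|_G+C\|b\|_\infty.$$
Minkowski's inequality and the equivalence of $G$ and $G_0$ prove (a). Taking $b=0$ gives the upper bound in (b).

*Step 2: the lower bound for the initial state.* Let $0<r<\rho$, and put $M_k=\max_{x,|v|=1}|v|_{G_k}$. By Lemma S3(b), $M_k\uparrow\infty$. Fix $x_*\in\mathcal X$, and define
$$F_k(x,v)=\|\partial_vp(x,\cdot)\|_{x_*,G_k}$$
on the unit tangent bundle. By (N2), $F_k^2$ and $\mathcal RG_k$ are comparable, uniformly in $k$. Hence $M_k^2\le M_{k+1}^2\le1+C\max F_k^2$, and so $\max F_k\ge cM_k$ for large $k$.

By (N1) and (N3), $F_k$ has Lipschitz constant at most $CM_k$. Thus $F_k\ge cM_k/2$ on a ball whose radius does not depend on $k$. A subsequence of the centers converges, so $F_k$ is unbounded in $k$ at every point of a nonempty open set. Choose $(x,v)$ in this set with $x$ interior. Then $|v|_{G_k}\to\infty$. By Lemma S3(a), every simulator started from $(x,v)$ has $\sum_nr^{-2n}\mathbb E|V_n|^2=\infty$, and hence $\limsup(\mathbb E|V_n|^2)^{1/n}\ge r^2$. Letting $r\uparrow\rho$ proves (b).

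*Step 3: the exceptional subspace.* For $0<r<\rho$, define
$$\mathcal N_r=\Big\{b\in\mathcal B:\ \sup_k\int\|b(x,\cdot)\|^2_{x,G_k}\,dx<\infty\Big\},\qquad\mathcal N=\bigcup_{0<r<\rho}\mathcal N_r.$$
The square roots of these integrals are continuous seminorms on the Fréchet space $\mathcal B$. The sets $\mathcal N_r$ are thus linear subspaces, and they increase with $r$.

Suppose $\mathcal N_r$ were not meagre. By the Banach–Steinhaus theorem, the seminorms would be uniformly bounded on each bounded subset of $\mathcal B$. One such subset consists of the functions $(x,z)\mapsto\partial_vp(x',z)$, with $x'\in\mathcal X$ and $|v|=1$. By (N2), $\mathcal RG_k$ would then be bounded uniformly in $k$, contradicting Lemma S3(b). So each $\mathcal N_r$ is meagre. Taking a sequence $r\uparrow\rho$ shows that $\mathcal N$ is a meagre linear subspace.

Suppose next that (3) holds and that all $b_i\in\mathcal N$. They lie in a common $\mathcal N_r$. By (3) and (12), $\int\max_{|v|=1}|v|^2_{G_k(x)}\,dx$ is bounded in $k$. The fields $u^{G_0}_{x,a}$ with $a=\partial_vp(x,\cdot)$ and $|v|=1$ are uniformly bounded. By (N3), $\mathcal RG_k$ is again uniformly bounded, which is a contradiction.

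*Step 4: the lower bound for a parameter.* Suppose some simulator has $\Gamma<\rho^2$. Choose $r<\rho$ with $\sum_nr^{-2n}\mathbb E|V_n|^2<\infty$. We show that $b\in\mathcal N_r$.

Define $v_n(X_{0:n})=\mathbb E[V_n\mid X_{0:n}]$, noting that $v_0=0$. Both sides of (10) are affine in the tangent vectors, with coefficients determined by the states. Hence $v_n(X_{0:n})$ satisfies (10) in the filtration generated by the states.

The law of $X_{1:n}$ has a density relative to the law of $X_{0:n-1}$, equal to the ratio of their first marginal densities. This ratio is bounded independently of $n$. The shifted sequence $v_{n-1}(X_{1:n})$ therefore also satisfies (10) for $n\ge2$, and its second moment is at most $C\,\mathbb E|V_{n-1}|^2$.

The difference $W_n=v_n(X_{0:n})-v_{n-1}(X_{1:n})$ satisfies (10) with $b=0$ for $n\ge2$, and $W_1=v_1(X_{0:1})$. Apply (11) to $v_1$, and then Lemma S3(a) from time $1$:
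$$\mathbb E\|b(X_0,\cdot)\|^2_{X_0,G_k}\le\mathbb E|W_1|_{G_k}^2\le\sum_{n\ge1}r^{-2(n-1)}\,\mathbb E|W_n|^2<\infty.$$
The bound does not depend on $k$, and the density of $X_0$ is bounded below. Thus $b\in\mathcal N_r$, proving (c). ∎

**Proof of (6).** Absorb $\phi$ into $\chi$, so that $p(x,z)=\chi(z-2x)$. The solutions of $-(pu)'=\partial_vp$ are $u=2v+\kappa/p$, with $\kappa\in\mathbb R$. Such a field is a gradient when $\int u\,dz=0$, that is, when $\kappa=-2vH$ with $H=(\int1/\chi)^{-1}$. Then $\int u^2p\,dz=4v^2(1-H)$. Thus $\mathcal RG_0=\lambda G_0$ with $\lambda=4(1-H)$, and $\rho^2\le\lambda$.

Conversely, suppose $\mathcal RG\le r^2G$, and let $t>0$ be maximal with $tG_0\le G$. By (N1), $t\lambda G_0\le r^2G$. Maximality of $t$ gives $\lambda\le r^2$. ∎

## S3 Proof of Theorem 2 (Variance Growth)

Let $\Pi_t$ be the posterior law of $\omega_{0:t}$ given $Y_{1:t}$. The next lemma uses the standard telescoping argument of Del Moral (2004). Its lower bound is in the spirit of the minorization of Andrieu et al. (2018). We give a proof because we need unbounded test functions.

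**Lemma S4.** *Assume (B1) and (B2), and fix the data. For functions $F\ge0$ of $\omega_{0:t}$,*
$$(1+C/J)^{-t}\,\Pi_t(F)\le\mathbb E\,m_t(F)\le(1+C/J)^t\,\Pi_t(F).\tag{13}$$
*For $F\in L^2(\Pi_t)$,*
$$\mathbb E|m_t(F)-\Pi_t(F)|^2\le Ct^2J^{-1}(1+C/J)^t\,\Pi_t(F^2).\tag{14}$$

*Proof.* For $1\le k\le t$, put
$$T_kF=\mathbb E\Big[F\prod_{j=k}^tg(y_j\mid X_j)\ \Big|\ \mathcal F_k\Big].$$
By (C1), (B1) and (B2), the ratio of the supremum to the infimum of $T_k1$ is at most $K=(\sup g/\inf g)(\max p/\min p)$.

Let $\eta_k$ be the empirical measure of the predicted histories $\xi^1,\dots,\xi^J$ at time $k$. Put $Z_k(F)=\eta_k(T_kF)/\eta_k(T_k1)$ and $Z_0(F)=\Pi_t(F)$. Given the earlier predicted clouds, the $\xi^j$ are independent with a common law $\mu_k$. Write $\mathbb E_k$ for this conditional expectation, and set
$$q=T_k1/\mu_k(T_k1),\qquad\tilde F=T_kF/\mu_k(T_k1).$$
Then $K^{-1}\le q\le K$, $\mu_k(q)=1$, $\mu_k(\tilde F)=Z_{k-1}(F)$ and $Z_k(F)=\eta_k(\tilde F)/z$, where $z=\eta_k(q)$.

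By exchangeability, $\mathbb E_kZ_k(F)=\mathbb E_k[\tilde F(\xi^1)/z]$. Jensen's inequality gives $\mathbb E_k[1/z\mid\xi^1]\ge(1+K/J)^{-1}$. The bound $1/z\le1-(z-1)+K(z-1)^2$ gives $\mathbb E_k[1/z\mid\xi^1]\le1+C/J$. By iteration, for $F\ge0$,
$$(1+C/J)^{-k}\,\Pi_t(F)\le\mathbb EZ_k(F)\le(1+C/J)^k\,\Pi_t(F).\tag{15}$$
Under the last resampling step, $m_t(F)$ has conditional mean $Z_t(F)$ and conditional variance at most $Z_t(F^2)/J$. This proves (13).

For $F\in L^2(\Pi_t)$, we have $Z_k-Z_{k-1}=\eta_k(\tilde F-Z_{k-1}q)/z$. The numerator averages centered independent terms, so
$$\mathbb E_k|Z_k-Z_{k-1}|^2\le\frac{K^3}J\,\mu_k\big[q\,(\tilde F/q-Z_{k-1})^2\big]\le\frac{K^3}J\,\mu_k(\tilde F^2/q)\le\frac{K^3}J\,Z_{k-1}(F^2).$$
The last step uses $(T_kF)^2\le T_k1\cdot T_k(F^2)$. Apply (15) to $F^2$, and add these increments and the final resampling error using Minkowski's inequality. This gives (14). ∎

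*Step 1: the upper bounds.* By (4), $D_N$ is a sum over $n\le N$ of convex combinations of the $m_t(h_n)$ with $n\le t\le N$. Also $|h_n|\le C(1+|V_n|)$. Apply (14) and average over the data, using $\mathbb E\,\Pi_t(|V_n|^2)=\mathbb E|V_n|^2$:
$$J\sigma_N^2\le CN^4(1+C/J)^N\Big(1+\max_{n\le N}\mathbb E|V_n|^2\Big).$$
Since $J_N\to\infty$, the left side of (5) is at most $\Gamma$.

For $\alpha=1$, we have $D_N=m_N(\bar h_N)$. Differentiating the likelihood under the expectation, as in Lemma S2, gives $\ell_N'(\phi)=\Pi_N(\bar h_N)$. Under the joint law of seeds and data, the $h_n$ are independent and centered given the seeds. Hence $\mathbb E\bar h_N^2=\sum_n\mathbb Eh_n^2$. If $\rho<1$, Theorem 1(a) gives a simulator for which this sum is at most $CN$. Then (14) gives the bound $CN^3/J$ for $J\ge N$.

*Step 2: the measurements detect the derivative.* Define $H_n\in L^2(\nu)$ by $H_n(y)=d\log g_y(X_n)V_n$. By (B3), continuity, and compactness of the unit tangent bundle, there is $k_0$ with
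$$c|v|^2\le\sum_{k=0}^{k_0}\int|d(P^kg_y)(x)v|^2\,\nu(dy)\qquad\text{for all }x,v.$$
Iterating (10) gives
$$\mathbb E\big[dg_y(X_{n+k})V_{n+k}\mid\mathcal F_n\big]=d(P^kg_y)(X_n)V_n+O(k\|b\|_\infty).$$
By Jensen's inequality and (B2),
$$\mathbb E|V_n|^2\le C\sum_{k=0}^{k_0}\mathbb E\|H_{n+k}\|_{L^2(\nu)}^2+C\|b\|_\infty^2.\tag{16}$$

*Step 3: $H_n$ cannot be nearly deterministic.* Let $\mathcal T_x\subset L^2(\nu)$ consist of the functions $y\mapsto d\log g_y(x)v$, as $v$ varies. Let $\Lambda_x$ be the orthogonal projection onto $\mathcal T_x$. The operator $\Lambda=\int\Lambda_x\,dx$ is positive, has norm at most one, and has trace at most $d$. In particular, it is compact.

Suppose $\|\Lambda\|=1$. Then some unit eigenvector $e$ belongs to $\mathcal T_x$ for almost every $x$. Consider the $C^1$ function $F(x)=\int e(y)g_y(x)\,\nu(dy)$. At a point where $e(y)=d\log g_y(x)v$,
$$F(x)=\partial_v\int g_y(x)\,\nu(dy)=0,\qquad dF(x)v=\int e(y)^2g_y(x)\,\nu(dy)>0.$$
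The first identity forces $F\equiv0$, contradicting the second. Hence $\|\Lambda\|<1$, and
$$\int\operatorname{dist}(e,\mathcal T_x)^2\,dx\ge c\|e\|^2\qquad\text{for every }e\in L^2(\nu).$$

Take $e=\mathbb E[H_n\mid\mathcal F_{n-1}]$. Since $H_n\in\mathcal T_{X_n}$ and $p$ is bounded below, $\mathbb E[\|H_n-e\|^2\mid\mathcal F_{n-1}]\ge c\|e\|^2$. Combining this with $\mathbb E\|H_n\|^2=\mathbb E\|H_n-e\|^2+\mathbb E\|e\|^2$ gives
$$\mathbb E\big\|H_n-\mathbb E[H_n\mid\mathcal F_{n-1}]\big\|^2\ge c\,\mathbb E\|H_n\|^2.\tag{17}$$

*Step 4: the last filter update.* Let $N\ge2$. Condition on the data and on everything except the final resampling. Write $\bar h^j_N$ for the values on the predicted histories, and $w_j\ge c/J$ for their normalized weights. The conditional variance of $D_N$ is
$$\frac1J\sum_{i<j}w_iw_j(\bar h_N^i-\bar h_N^j)^2.$$
Let $s(\omega_{0:N-1},y)$ be the variance of $h_N$ over $\omega_N$ when $Y_N=y$. Given the data and the resampled histories at time $N-1$, the $\bar h_N^j$ are independent, and their variances are the corresponding values of $s$. Therefore, by (13),
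$$J\operatorname{Var}(D_N\mid Y_{1:N})\ge c\,\mathbb E\big[m_{N-1}\{s(\cdot,Y_N)\}\mid Y_{1:N}\big]\ge c\,(1+C/J)^{-N}\,\Pi_{N-1}\{s(\cdot,Y_N)\}.$$

The density of $Y_N$ given $Y_{1:N-1}$ is at least $\inf g$. Moreover, $h_N$ differs from $H_N(Y_N)$ by a bounded term. Averaging over the data and applying (17) gives
$$J\sigma_N^2\ge c\,(1+C/J)^{-N}\,\mathbb E\int s(\omega_{0:N-1},y)\,\nu(dy)\ge c\,(1+C/J)^{-N}\big(\mathbb E\|H_N\|^2-C\big).$$
Together with (16) and $J_N\to\infty$, this shows that the left side of (5) is at least $\Gamma$. The statements about the infimum follow from Theorem 1. ∎

## S4 Proof of Theorem 3 and Corollary 1 (Separation of Time Scales)

We use Cheeger's inequality for Markov chains (Lawler and Sokal, 1988) and a truncation familiar from small-set expansion (Arora et al., 2010). Alternating smoothing with thresholding goes back to Merriman et al. (1994), and Kun (2016) uses a related device to improve almost invariant sets.

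All norms in this section are in $L^2(\pi)$. Put
$$Q=P^l,\qquad S=P^m,\qquad\mu=\|Q-S\|,\qquad\epsilon=\|QS-S\|.$$
We have $\epsilon>0$, since otherwise $S=Q^jS\to\pi$. Set
$$\delta=2.2\,\epsilon^{1/13},\qquad\eta=2\sqrt{\epsilon/\delta},\qquad\tau=\delta^2/4.$$
Then $\beta=\mu+5\delta<1$. Since $2.2^{13}>2^{14}$, we also have $\eta\le\delta^6/64$.

Let $Z\sim\pi$ and $Z'\sim Q(Z,\cdot)$, and define
$$\mathcal E(w)=\langle w,w-Qw\rangle=\tfrac12\,\mathbb E\{w(Z)-w(Z')\}^2.$$
Call a measurable set $B$ a *trap* if $0<\pi(B)\le1/2$ and $\mathbb P(Z\in B,\ Z'\notin B)\le\eta\,\pi(B)$.

*Step 1: traps exist.* Let $w\ge0$ be nonzero, with level sets $B_t=\{w>t\}$. Stationarity and Cauchy–Schwarz give
$$\int_0^\infty\mathbb P(Z\in B_t,\ Z'\notin B_t)\,2t\,dt=\tfrac12\,\mathbb E|w(Z)^2-w(Z')^2|\le\sqrt{2\mathcal E(w)}\,\|w\|.$$
Since $\int_0^\infty\pi(B_t)\,2t\,dt=\|w\|^2$, some level set of positive measure satisfies
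$$\mathbb P(Z\in B_t,\ Z'\notin B_t)\le\frac{\sqrt{2\mathcal E(w)}}{\|w\|}\,\pi(B_t).\tag{18}$$

Because $\|S-\pi\|\ge1/2$, there is a mean-zero unit vector $f$ such that $w=Sf$ has $\|w\|\ge1/3$. Then $\mathcal E(w)\le\epsilon\|w\|\le3\epsilon\|w\|^2$. Let $w_+$ and $w_-$ be the positive and negative parts of $w$ minus a median. Each is positive on a set of measure at most $1/2$, and
$$\mathcal E(w_+)+\mathcal E(w_-)\le\mathcal E(w),\qquad\|w_+\|^2+\|w_-\|^2\ge\|w\|^2.$$
One of them is nonzero and satisfies $\mathcal E(w_\pm)\le3\epsilon\|w_\pm\|^2$. Since $\sqrt{6\epsilon}\le\eta$, (18) gives a trap.

Let $s$ be the infimum of the measures of traps. The density of $Q(x,\cdot)$ relative to $\pi$ is bounded, so each trap satisfies $1-\eta\le C\pi(B)$. Hence $s>0$.

*Step 2: the process leaves sets much smaller than every trap.* We claim that if $u$ vanishes outside a set of measure at most $\delta^2s/16$, then
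$$\|Qu\|\le(\mu+\delta)\|u\|.\tag{19}$$
It suffices to prove $\|Su\|\le\delta\|u\|$ for $u\ge0$. Suppose this fails, and normalize so that $w=Su$ has norm one. Then $\|u\|<1/\delta$, and therefore
$$\pi(w)=\pi(u)\le\sqrt s/4,\qquad\mathcal E(w)\le\epsilon/\delta.$$
Let $w'=(w-s^{-1/2})_+$. The inequality $(w-t)_+^2\ge w^2-2tw$ gives $\|w'\|^2\ge1/2$. Markov's inequality gives $\pi(w'>0)\le s/4$. Also $\mathcal E(w')\le\mathcal E(w)$. By (18), some level set of $w'$ is a trap of measure at most $s/4$. This contradicts the definition of $s$.

*Step 3: thresholding preserves a regime.* Choose a trap $B$ with $\pi(B)\le2s$. By stationarity,
$$\|Q1_B-1_B\|^2\le\pi\big(|Q1_B-1_B|\big)=2\,\mathbb P(Z\in B,\ Z'\notin B)\le4\eta s\le\delta^2\tau^2s.\tag{20}$$
Let $\Phi$ equal $0$ on $(-\infty,\delta]$, equal $1$ on $[1-\delta,\infty)$, and be linear in between. Define
$$f_0=1_B,\qquad f_{j+1}=\Phi(Qf_j),\qquad E_0=\varnothing,\qquad E_{j+1}=\{|Qf_j-1_B|\ge\delta\}.$$
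We show by induction that
$$f_j=1_B\text{ outside }E_j,\qquad\pi(E_j)\le\delta^2s/16,\qquad\|f_j-1_B\|\le\tau\sqrt s.\tag{21}$$
This is clear for $j=0$. If it holds for $j$, apply (19) to $f_j-1_B$ and use (20):
$$\|Qf_j-1_B\|\le(\mu+2\delta)\,\tau\sqrt s\le(1-2\delta)\,\tau\sqrt s.$$
Chebyshev's inequality gives $\pi(E_{j+1})\le\tau^2s/\delta^2=\delta^2s/16$. The definition of $\Phi$ gives $f_{j+1}=1_B$ outside $E_{j+1}$. Finally, $\Phi(1_B)=1_B$ and $\Phi$ has Lipschitz constant $(1-2\delta)^{-1}$, so $\|f_{j+1}-1_B\|\le\tau\sqrt s$.

In particular, the standard deviation of every $f_j$ under $\pi$ is at least
$$\sqrt{s/2}-\tau\sqrt s>0.\tag{22}$$

*Step 4: every metric must expand.* Suppose $\mathcal RG\le r^2G$. Each $Qf_j$ is smooth, so $f_j$ is Lipschitz for $j\ge1$. Put $u_j=|df_j|_G^2$. Outside $E_j$, we have $Qf_{j-1}<\delta$ or $Qf_{j-1}>1-\delta$. There $f_j$ is locally constant and $u_j=0$. Applying (9) $l$ times gives, almost everywhere,
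$$u_{j+1}\le(1-2\delta)^{-2}r^{2l}\,Qu_j.$$
By (19) and (21),
$$\|u_{j+1}\|\le\frac{r^{2l}(\mu+\delta)}{(1-2\delta)^2}\,\|u_j\|.$$
If the factor were less than one, then $\pi(u_j)\to0$. The manifold is compact and connected, and $\pi$ has a positive smooth density. The Poincaré inequality for $(G,\pi)$ would therefore give $\operatorname{Var}_\pi(f_j)\to0$, contradicting (22). Consequently
$$r^{2l}\ge\frac{1-4\delta}{\mu+\delta}\ge\frac1\beta,$$
where the last step uses $(1-4\delta)\beta\ge\beta-4\delta=\mu+\delta$. Taking the infimum over $G$ and $r$ proves Theorem 3, by Lemma S1. ∎

**Proof of Corollary 1.** Let $\gamma\le\gamma_{k+1}$. For even $l\le m$, the spectral theorem gives
$$\|P^l-P^m\|\le\max\{m\gamma_k,\ e^{-l\gamma}\},\qquad\|P^{l+m}-P^m\|\le\max\{l\gamma_k,\ e^{-m\gamma}\},\qquad\|P^m-\pi\|\ge e^{-m\gamma_k}.$$

(a) Put $\gamma=\min\{\gamma_{k+1},1\}$. If $\gamma_k>e^{-52}\gamma/54$, the claim holds with $C=54e^{52}$. Otherwise choose an even integer $l=m\in[52/\gamma,54/\gamma]$. Then $\|P^m-\pi\|\ge1/2$ and $\beta\le11e^{-4}<e^{-1}$. Theorem 3 gives $\log\rho\ge1/(2m)\ge\gamma/108$.

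(b) Take $l=2$ and $0<\zeta<1-e^{-2\gamma}$. First choose $m$ even and large, and then choose $\epsilon_0$ small, both depending only on $\gamma$ and $\zeta$. The displayed bounds then give $\beta\le e^{-2\gamma}+\zeta$ and $\|P^m-\pi\|\ge1/2$. By Theorem 3, $\rho^2\ge(e^{-2\gamma}+\zeta)^{-1/2}$. This is at least $e^\gamma-\eta$ when $\zeta$ is small enough. ∎
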